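\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{The Sharp Threshold for Detecting Almost All Radar Targets of Equal Strength, Attained in $O(N\log N)$ Operations for Prime $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radar sends one sequence of prime length $N$. It receives the echo of $r\le N$ targets on the delay-Doppler grid, at a fixed signal-to-noise ratio (SNR). The task is to detect all but $o(r)$ targets, with $o(r)$ false ones. For targets of equal strength we prove that the threshold is $r=N\log(1+\SNR)/\log N$. (i) If $r$ is smaller by a fixed factor, then a random sum of $O(\log N)$ chirps and an algorithm of $O(N\log N)$ operations succeed. The positions, the phases, and the noise of the given energy are arbitrary, provided they are independent of the sequence. (ii) If $r$ is larger by a fixed factor, then in white Gaussian noise every sequence and every algorithm fail. For unequal targets, (i) holds with the SNR computed from a lower bound on their strength. For attenuation coefficients uniform on the sphere, and Gaussian noise, the task is feasible exactly when $r=o(N/\log N)$.
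\end{abstract}

\section{\textbf{Introduction}}

\IEEEPARstart{T}{he} echo received by a radar is a superposition of delayed and Doppler shifted copies of its waveform, one for each target. In this paper we ask how many targets can be extracted from a single noisy echo, and at what computational cost. We work in the digital model of \cite{FGHSS,FG}.
\smallskip

Throughout, $N$ is a large prime, $\Z_N$ is the field of residues modulo $N$, and $V=\Z_N\times\Z_N$. The space $\mathcal H$ of complex sequences on $\Z_N$ carries the inner product $\langle f,g\rangle=\sum_n f[n]\overline{g[n]}$. We put $e(t)=\exp(2\pi it/N)$. Logarithms are natural.

\subsection{\textbf{Model of Digital Radar}}

A point $(\tau,\omega)\in V$ acts on $\mathcal H$ by
\[
[\pi(\tau,\omega)f][n]=e(\omega n)f[n-\tau].
\]
The echo of a transmitted sequence $S$ is
\begin{equation}\label{model}
R=H(S)+\W,\qquad H=\sum_k\alpha_k\pi(v_k).
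\end{equation}
The \textit{targets} $v_k=(\tau_k,\omega_k)$ are distinct points of $V$, the $\alpha_k$ are unknown complex attenuation coefficients, and $\W$ is the noise. We make two assumptions.
\medskip

\textit{Assumption} (\textbf{Bounded energy}): We have $\|S\|=1$, $\sum_k|\alpha_k|^2\le1$, and $\|\W\|\le\sigma$, where $\sigma>0$ is fixed.
\medskip

\textit{Assumption} (\textbf{Independence}): The radar may draw $S$ at random, and it knows the outcome. The pair $(H,\W)$ is independent of this draw.
\medskip

Thus the noise may be deterministic, and may depend on the channel. By \textit{Gaussian noise of energy} $\sigma^2$ we mean independent circular Gaussian coordinates of variance $\sigma^2/N$, independent of $S$ and $H$. For any $\sigma'>\sigma$, its norm is at most $\sigma'$ with probability tending to one. We write $\SNR=\sigma^{-2}$.
\medskip

\begin{definition}[\textbf{Strong targets}]
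Let $0<\mu\le1$ and $\kappa\ge0$. Given $r$, target $k$ is \textit{strong} if $|\alpha_k|^2\ge\mu/r$. We call $H$ an $(r,\mu,\kappa)$-\textit{channel} if it has at most $r$ targets, and the sum of $|\alpha_k|^2$ over those which are not strong is at most $\kappa$.
\end{definition}
\medskip

The basic example is that of \textit{equal strength}, $|\alpha_k|^2=1/r$, where $\mu=1$ and $\kappa=0$.

\subsection{\textbf{Objectives of the Paper}}

Fish and Gurevich \cite{FG} proved that the pseudo-random method detects almost all of $r\le N^{1-\delta}$ targets whose coefficients are uniform on the sphere. It takes $O(N^2\log N)$ operations. Compressed sensing reaches a small constant times $N/\log N$ targets, for random channels or random sequences \cite{HS,PR,BCJ}, and order $N/\log^4N$ for all channels at once \cite{KMR}. These methods work with all $N^2$ shifts.

Detection in almost linear complexity is posed as a problem in \cite{FG13}. The flag method \cite{FGHSS} takes $O(rN\log N)$ operations, the cross method \cite{FG13} takes $O(N\log N+r^2)$, and the method of \cite{Za} takes $O(r\log^3N+r^2)$. All three are essentially quadratic when $r$ is close to $N$. Zak transform methods \cite{MMKC} are almost linear when the targets lie in a known region of about $N$ cells.

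We show that the optimal number of targets can be detected at the cost, up to a constant factor, of one fast Fourier transform. For targets of equal strength in Gaussian noise at fixed SNR, with a vanishing fraction of missed and false targets, that number is asymptotically
\[
N\log(1+\SNR)/\log N .
\]
Thresholds of this form are known for Gaussian measurement matrices with exhaustive decoding \cite{SC,RXZ}, and our impossibility proof follows the usual lines. The contribution is to attain the threshold, by a fast algorithm and for every channel, when the $N^2$ columns are the shifts of a single sequence.

\section{\textbf{Chirps and the Layered Method}}

The method combines three known ideas. Chirps of a random slope separate the targets, as in \cite{FG13}; we add a random dilation, as in sparse Fourier algorithms \cite{HIKP}. Layers of geometrically increasing power are cancelled one after another, as in rate splitting \cite{RU,CY} and sparse superposition codes \cite{JB,FJC}. Finally, a shift is reconstructed from its residues, as in radars with several pulse rates (see \cite{Nov} for a recent version), using the decoder of \cite{GRS}.

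\subsection{\textbf{Chirp Coordinates}}

Draw $\lambda\in\Z_N$ and $d\in\Z_N\setminus\{0\}$ uniformly and independently. The chirps
\[
C_t[n]=N^{-1/2}e(\lambda n^2+dtn),\qquad t\in\Z_N,
\]
form an orthonormal basis of $\mathcal H$. Direct substitution gives
\begin{equation}\label{shift}
\pi(v_k)C_t=e(\lambda\tau_k^2)\,e(f_kt)\,C_{t+x_k},
\end{equation}
where
\[
x_k=d^{-1}(\omega_k-2\lambda\tau_k),\qquad f_k=-d\tau_k .
\]
We call $x_k$ the \textit{address} and $f_k$ the \textit{frequency} of the target. Together they determine $v_k$. For $k\ne k'$ and $n\in\Z_N$,
\begin{equation}\label{hash}
P(x_k-x_{k'}=n)\le1/(N-1).
\end{equation}
This follows from the randomness of $\lambda$ if $\tau_k\ne\tau_{k'}$, and from that of $d$ otherwise.

\subsection{\textbf{Layered Sequences}}

Put $\Gamma=\mu/(\sigma^2+\kappa)$, and let $0<c<\log(1+\Gamma)$. Fix $0<\eps<1/10$ such that
\begin{equation}\label{eps}
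(1+\eps)c<(1-\eps)(1-4\eps)^2\log(1+\Gamma).
\end{equation}
There will be $B$ layers of $\ell$ chirps each, where
\[
B=\Big\lceil\frac{(1+\eps)\log N}{\log\log N}\Big\rceil,\qquad
\ell=\lceil10\eps^{-2}\log\log N\rceil .
\]
Put $L=B\ell$. Let $p_1<\dots<p_B$ be the first $B$ primes larger than $\log N$. For each $b$ fix a set $\mathcal M_b\subset\{0,\dots,p_b-1\}$ of size $\ell$ with
\begin{equation}\label{side}
\Big|\sum_{m\in\mathcal M_b}\exp(2\pi ijm/p_b)\Big|\le\eps\ell,\qquad p_b\nmid j.
\end{equation}
Such sets exist by Lemma \ref{patterns}. Let
\[
T_b=\{\lfloor mN/p_b\rfloor:\ m\in\mathcal M_b\},
\]
and write each $t\in T_b$ as $t=m_tN/p_b-\rho_t$, with $m_t\in\mathcal M_b$ and $0\le\rho_t<1$. The power of layer $b$ is
\[
P_b=(1-\eps)(q^b-q^{b-1})/\Gamma,\qquad q=(1+\Gamma)^{1/B},
\]
so that $\sum_bP_b=1-\eps$.

Draw offsets $u_1,\dots,u_B,h_1,\dots,h_4\in\Z_N$ and unit complex numbers $\zeta_{b,t}$, all uniform and independent of each other and of $\lambda,d$. The \textit{layered sequence} is
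\begin{align}
S={}&\sum_{b=1}^B\sqrt{P_b/\ell}\sum_{t\in T_b}\zeta_{b,t}C_{u_b+t}\label{S}\\
&+\sqrt{\eps/5}\,(C_{h_1}+C_{h_2}+C_{h_3}+C_{h_4}+C_{h_4+1}).\notag
\end{align}
The last five chirps are the \textit{pilots}. If two of the $L+5$ indices coincide, which has probability $O(L^2/N)$, we draw again. Hence $\|S\|=1$.

\subsection{\textbf{Layered Method}}

The receiver knows $r,\mu,\kappa,\sigma$ and $c$. It uses the scale and the thresholds
\[
\nu=\frac{(1-\eps)(1-q^{-1})}{r\ell},\qquad
\theta_s=(1-\eps)^s\sqrt{1+\sigma^2+\kappa}.
\]
Let $M$ be the least integer with $\theta_M^2\le\sigma^2+\kappa$. It does not depend on $N$. Put $\gamma=\eps/3$ and $K_0=1+rL/N$.

The \textit{window} of address $x$ and layer $b$ is $I_{x,b}=x+u_b+T_b$. For a window $I$ and $g\in\mathcal H$ we write
\[
[g]_I=\ell^{-1}\sum_{n\in I}|g[n]|.
\]
Given a real number $\xi_x$, the \textit{templates} of $I_{x,b}$, and their correlations with a sequence $z$, are
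\begin{align*}
\varphi_j[t]&=\zeta_{b,t}\exp\big(2\pi i(jm_t/p_b-\xi_x\rho_t)\big),\\
Q(j)&=\ell^{-1}\sum_{t\in T_b}z[x+u_b+t]\,\overline{\varphi_j[t]},
\end{align*}
where $j$ is a residue modulo $p_b$.

\begin{algorithm}
\underline{\textbf{Layered Method}}\smallskip

\textbf{Input:} The draw defining $S$, and the echo $R$.

\textbf{Output:} A list of points of $V$.\smallskip

\begin{enumerate}
\item Compute $y[n]=\nu^{-1/2}\langle R,C_n\rangle$ for all $n$. Set $z=y$.

\item Let $X$ be the set of $x$ with $|y[x+h_j]|\ge\sqrt L/\ell$ for $j=1,2,3$. If $|X|>2r$, return the empty list. For $x\in X$ choose $\xi_x\in[1,2)$ so that $2\pi\xi_x$ is an argument of $y[x+h_4+1]\overline{y[x+h_4]}$.

\item Let $K[n]$ be the number of windows $I_{x,b}$, $x\in X$, that contain $n$. Call such a window $I$ \textit{admissible} if $[K]_I\le2K_0$.

\item In round $s=1,\dots,M$, compute all $Q(j)$ for every admissible window that has no residue yet. If $\max_j|Q(j)|\ge\theta_s$, assign a maximizing $j$ as its residue. At the end of the round, for every window just assigned, subtract $Q(j)\varphi_j[t]$ from $z[x+u_b+t]$, $t\in T_b$.

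\item For each $x\in X$, look for an integer $f\in[0,3N]$ that matches the assigned residues of at least $(1-\gamma)B$ windows $I_{x,b}$. If there is one, report $\tau=-d^{-1}f$, $\omega=dx+2\lambda\tau$.
\end{enumerate}
\end{algorithm}

\begin{remark}[\textbf{Arithmetic complexity}]\label{cost}
We count arithmetic operations on complex numbers and on integers of $O(\log N)$ bits, and evaluations of $\exp$ and $\arg$. Step 1 is one Fourier transform. Steps 2 and 3 cost $O(N+rL)$, and Step 4 costs $O(MrLp_B)$. Step 5 costs $O(r\log^2N)$ by Lemma \ref{crt}. The total is
\[
O(N\log N+M\eps^{-2}r\log^2N),
\]
which is $O(N\log N)$ for $r\le cN/\log N$.
\end{remark}

\section{\textbf{Performance of the Layered Method}}

A \textit{scheme} consists of a possibly random sequence of norm one, and a rule that produces a list of points from the echo. Following \cite{FG}, we denote by $P_D$ the expected fraction of the targets that are on the list, and by $E_{FT}$ the expected number of listed points that are not targets. Our main result is the following.
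\medskip

\begin{theorem}[\textbf{Performance of the layered method}]\label{main}
Fix $\sigma>0$, $0<\mu\le1$, $\kappa\ge0$, and
\[
0<c<\log\Big(1+\frac{\mu}{\sigma^2+\kappa}\Big).
\]
Let $N$ be prime and $1\le r\le cN/\log N$. Let $H$ be an $(r,\mu,\kappa)$-channel, and let the bounded energy and independence assumptions hold. Then the layered method takes $O(N\log N)$ operations, the expected number of strong targets that it misses is $o(r)$, and $E_{FT}=o(r)$. The estimates are uniform in $r$, $H$ and $\W$, as $N\to\infty$.
\end{theorem}
\medskip

The next theorem shows that for $\kappa=0$ the bound on $c$ cannot be raised, whatever the complexity.
\medskip

\begin{theorem}[\textbf{Limit for all schemes}]\label{converse}
Let the noise be Gaussian of fixed energy $\sigma^2$. Let the targets be $r\le N$ distinct uniformly random points. Let the phases of the $\alpha_k$ be uniform and independent of each other, and let the points, the phases and the moduli be mutually independent. Let $J\subset\{1,\dots,r\}$ be determined by the moduli. Then, for every scheme with $E_{FT}\le r$, the expected number of detected targets with index in $J$ is at most
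\[
(1+o(1))\frac N{\log N}\,E\log\Big(1+\sigma^{-2}\sum_{k\in J}|\alpha_k|^2\Big)+o(r).
\]
\end{theorem}
\medskip

Call $r=r(N)\le N$ \textit{feasible} if some scheme achieves $P_D\to1$ and $E_{FT}/r\to0$ along the primes, uniformly in the positions of the targets.
\medskip

\begin{corollary}[\textbf{Thresholds}]\label{thresholds}
Let the noise be Gaussian, with fixed SNR, and put $\bar c=\limsup r\log N/N$.
\begin{enumerate}
\item[(a)] For targets of equal strength and arbitrary phases, $r$ is feasible if $\bar c<\log(1+\SNR)$, and is not feasible if $\bar c>\log(1+\SNR)$.
\item[(b)] For $(\alpha_1,\dots,\alpha_r)$ uniform on the unit sphere, as in \cite{FG}, $r$ is feasible if and only if $\bar c=0$.
\end{enumerate}
In both feasible cases $O(N\log N)$ operations suffice.
\end{corollary}
\medskip

\begin{remark}[\textbf{False targets}]\label{false}
In its range $r\le N^{1-\delta}$, the result of \cite{FG} gives $E_{FT}\to0$, which is stronger than our $E_{FT}=o(r)$. This cannot be demanded in Theorem \ref{main}. Suppose that, in Gaussian noise, a scheme has $E_{FT}\le1$ on all channels with at most $r\le N$ targets of energy $1/r$, and $P_D\to1$ on those with exactly $r$. We show in Section \ref{limits} that then
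\[
r\le(1+o(1))\frac{\SNR}2\cdot\frac N{\log N}.
\]
For $\SNR\le2.5$ this is below the threshold in (a).
\end{remark}

\section{\textbf{Conclusions}}

At fixed SNR, one echo of prime length $N$ reveals almost all of about $N\log(1+\SNR)/\log N$ targets of equal strength, in $O(N\log N)$ operations. In Gaussian noise no further computation raises this number, and no noise of the same energy that is independent of the sequence lowers it.

The result is asymptotic. The averaging in our proof takes place over windows of size $O(\log\log N)$, so we make no claim about practical lengths. We do not treat composite $N$ or targets off the grid, and we do not determine the threshold for the criterion $E_{FT}\to0$.

\section{\textbf{Proof of Theorem} \protect\ref{main}}

We first explain the idea. The pilots reveal the addresses, so it remains to learn the frequencies. Layer $b$ carries the frequency modulo $p_b$. Once this residue is known, the echo of the layer can be subtracted, although the target has not yet been located.

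If the energy not yet subtracted is $\mathcal E$, then reading a residue requires energy about $\mathcal E\log p_b/N$ in the layer's echo from that target. Removing one layer of this energy for all targets lowers $\log\mathcal E$ by about $r\log p_b/N$. Since $\sum_b\log p_b\approx\log N$, and $\mathcal E$ runs from $1+\sigma^2$ down to $\sigma^2$, we arrive at $r\log N/N\approx\log(1+\sigma^{-2})$.

The subtractions are inexact and depend on all the data. We therefore prove sharp probabilistic estimates only for an ideal residual, in which the true signals are removed on a fixed schedule. Then we show that the actual residual stays close to the ideal one. This works because a sample lies, on average, in a bounded number of windows.
\smallskip

We turn to the formal proof. By independence we may regard $H$ and $\W$ as fixed. For uniformity it suffices to treat an arbitrary sequence of instances $(N,r,H,\W)$ with $N\to\infty$. We write $Z=o_P(t)$ if $Z/t\to0$ in probability, and $Z=O_P(t)$ if $Z/t$ is bounded in probability. We ignore the redrawing of $S$ and the stop in Step 2. Both have probability $o(1)$, the latter by Lemma \ref{pilots}(a). Note that
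\[
L\asymp\log N,\qquad\nu\asymp1/(rL),\qquad rL=O(N).
\]

By (\ref{shift}), the sequence $y$ is the sum of the noise $w[n]=\nu^{-1/2}\langle\W,C_n\rangle$, the echoes of the five pilots, and the \textit{pieces} $y_{k,b}$. The piece $y_{k,b}$ is supported on $I(k,b)=I_{x_k,b}$, where
\[
y_{k,b}[x_k+u_b+t]=A_{k,b}\,\zeta_{b,t}\,e(f_kt),\qquad t\in T_b .
\]
Its \textit{amplitude} $a_{k,b}=|A_{k,b}|$ is not random:
\begin{equation}\label{amp}
a_{k,b}^2=r|\alpha_k|^2q^b/\Gamma .
\end{equation}
In particular, uniformly in $b$,
\begin{equation}\label{sums}
\sum_ka_{k,b}^2=O(r),\qquad\sum_ka_{k,b}=O(r).
\end{equation}
The piece is \textit{due} in round $s(k,b)$, the least $s\in\{1,\dots,M\}$ with $a_{k,b}\ge\theta_s$. If there is no such $s$, put $s(k,b)=\infty$. The \textit{ideal residual} before round $s$ is
\[
Y_s=y-\sum_{s(k,b)<s}y_{k,b}.
\]

The following lemmata hold for large $N$. They are proved in Section \ref{lemmata}.
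\smallskip

\begin{lemma}[\textbf{Patterns}]\label{patterns}
We have $p_B\le3\log N$, and sets satisfying (\ref{side}) exist. For $b\ne b'$, the sets $T_b-T_b$ and $T_{b'}-T_{b'}$ have only $0$ in common modulo $N$.
\end{lemma}
\smallskip

\begin{lemma}[\textbf{Residues with errors}]\label{crt}
Two integers in $[0,3N]$ that agree modulo at least $(1-2\gamma)B$ of the primes $p_b$ are equal. The integer sought in Step 5, if it exists, can be found in $O(\log^2N)$ operations.
\end{lemma}
\smallskip

\begin{lemma}[\textbf{Remaining energy}]\label{energy}
(a) For $1\le s\le M$,
\[
\|\W\|^2+\nu\ell\sum_{s(k,b)\ge s}a_{k,b}^2\le\theta_{s-1}^2 .
\]
(b) If $Y$ is the sum of $w$ and a fixed collection of pieces and pilot echoes, then $E\|Y\|^2=O(rL)$.
\end{lemma}
\smallskip

Let $F$ be the set of $x\in X$ that are not addresses of targets. If $x_k\in X$, let $\tilde f_k$ be an integer congruent to $f_k$ modulo $N$ and nearest to $N\xi_{x_k}$. It lies in $[0,3N]$.
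\smallskip

\begin{lemma}[\textbf{Pilots}]\label{pilots}
(a) We have $|F|=O_P(r\ell^6/L^2)$.

(b) For each $k$, the following holds with probability $1-o(1)$, uniformly in $k$. If $s(k,b)<\infty$ for some $b$, then $x_k\in X$. If $x_k\in X$, then $|\xi_{x_k}-\tilde f_k/N|\le L^{-1/3}$.
\end{lemma}
\smallskip

\begin{lemma}[\textbf{Bounded overlap}]\label{overlap}
With $t_+=\max(t,0)$,
\[
\sum_{k,b}(1+a_{k,b})\big([K]_{I(k,b)}-K_0\big)_+=o_P(rB).
\]
\end{lemma}
\smallskip

\begin{lemma}[\textbf{Interference}]\label{interference}
Fix a piece $(k,b)$ and a round $s\le\min(M,s(k,b))$. Put $G=Y_s-y_{k,b}$, and for $j$ modulo $p_b$ put
\begin{align*}
\psi_j[t]&=\zeta_{b,t}\,e(f_kt)\exp(2\pi ijm_t/p_b),\\
G_j&=\ell^{-1}\sum_{t\in T_b}G[x_k+u_b+t]\,\overline{\psi_j[t]}.
\end{align*}
With probability $1-o(1)$, uniformly in $k,b$, we have $[G]_{I(k,b)}\le\ell$, and
\[
|G_0|\le\ell^{-1/8},\qquad\max_j|G_j|\le(1-2\eps)\theta_s .
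\]
\end{lemma}
\medskip

\begin{IEEEproof}[\textbf{Proof of Theorem \protect\ref{main}}]
The complexity is given in Remark \ref{cost}. Call a piece $(k,b)$ \textit{regular} if no other target has address $x_k$, if $[K]_{I(k,b)}\le2K_0$, and if the conclusions of Lemma \ref{pilots}(b) and Lemma \ref{interference} hold for it, the latter in all relevant rounds. By these lemmata, Lemma \ref{overlap} and (\ref{hash}), all but $o_P(rB)$ pieces are regular.

Let $z_s$ be the value of $z$ before round $s$, and let $z_{M+1}$ be its final value. A regular piece is \textit{on schedule} at time $s$ if, before round $s$, its window has the residue $\tilde f_k\bmod p_b$ in case $s(k,b)<s$, and has no residue otherwise. Put
\[
D_s=\sum_{I\text{ admissible}}[z_s-Y_s]_I .
\]
We prove by induction on $s\le M+1$ that
\begin{equation}\label{induction}
\begin{gathered}
D_s=o_P(rB),\text{ and all but }o_P(rB)\text{ pieces}\\
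\text{are on schedule at time }s.
\end{gathered}
\end{equation}
For $s=1$ this holds because $z_1=Y_1=y$. Assume it for some $s\le M$.
\medskip

\textbf{(A)} The decisions of round $s$.
\smallskip

Choose a nonrandom $\delta=\delta(N)\to0$, so slowly that $\delta\ge\ell^{-1/8}$ and $D_s=o_P(\delta rB)$. Call a piece, of amplitude $a$ and window $I$, \textit{good} if
\begin{itemize}
\item it is on schedule at time $s$;
\item $[z_s-Y_s]_I\le\delta$, in case its address is in $X$;
\item $|a-\theta_s|>\delta(3+a)$.
\end{itemize}
At most $D_s/\delta$ regular pieces violate the second condition. The third excludes an interval of length $O(\delta)$ about $\theta_s$. By (\ref{amp}), each target has $O(\delta B+1)$ amplitudes in this interval. Hence all but $o_P(rB)$ pieces are good.

We claim that a good piece is on schedule at time $s+1$. This is clear if $s(k,b)<s$. It is also clear if $x_k\notin X$, since then $s(k,b)=\infty$. In the remaining case its window $I$ is admissible and is examined in round $s$. We have
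\[
z_s=y_{k,b}+G+(z_s-Y_s).
\]
Since $e(f_kt)=\exp(2\pi i(\tilde f_km_t/p_b-\tilde f_k\rho_t/N))$, regularity gives
\[
|\varphi_{\tilde f_k+j}[t]-\psi_j[t]|\le2\pi L^{-1/3}.
\]
Replacing $\varphi_{\tilde f_k+j}$ by $\psi_j$ therefore changes a correlation by at most $2\pi L^{-1/3}(a+\ell+\delta)\le\delta(1+a)$. Now (\ref{side}) and Lemma \ref{interference} give
\begin{align}
|Q(\tilde f_k)-A_{k,b}|&\le\delta(3+a),\label{right}\\
|Q(j)|&\le\eps a+(1-2\eps)\theta_s+\delta(3+a)\label{wrong}
\end{align}
for $j\not\equiv\tilde f_k$ modulo $p_b$.
\smallskip

\textbf{Case 1.} $a<\theta_s$. By (\ref{right}) and the third condition, $|Q(\tilde f_k)|<\theta_s$. The right side of (\ref{wrong}) is at most $(1-\eps)\theta_s+o(1)$. So no residue is assigned.
\smallskip

\textbf{Case 2.} $a>\theta_s$. The piece is due in round $s$, and $|Q(\tilde f_k)|\ge a-\delta(3+a)>\theta_s$. The other correlations are at most $(1-\eps)a+\delta(3+a)$. This is smaller for large $N$, because $a\ge\theta_M$. So the correct residue is assigned. Moreover, the subtracted sequence differs from $y_{k,b}$ by at most $\delta(3+2a)$ at each point.
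\smallskip

This proves the claim, and the second part of (\ref{induction}) for $s+1$.
\medskip

\textbf{(B)} The error after round $s$.
\smallskip

Adding to $z_s-Y_s$ a sequence supported on a window $I$, and bounded by $h$, increases $D_s$ by at most
\[
h\ell^{-1}\sum_{I'\text{ admissible}}|I\cap I'|\le h[K]_I .
\]
To obtain $z_{s+1}-Y_{s+1}$, we add the pieces due in round $s$ and remove the sequences subtracted by the algorithm. There are three kinds of terms.

First, pair each good due piece with its subtraction. By Case 2 and (\ref{sums}), these contribute at most
\[
2K_0\delta\sum_{k,b}(3+2a_{k,b})=o(rB).
\]

Second, the due pieces that are not good contribute at most
\[
K_0\sum_{\text{not good}}a_{k,b}+\sum_{k,b}a_{k,b}\big([K]_{I(k,b)}-K_0\big)_+ .
\]
The first sum is $o_P(rB)$ by the Cauchy--Schwarz inequality and (\ref{sums}). The second is $o_P(rB)$ by Lemma \ref{overlap}.

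Third, there are subtractions in the family $\mathcal I$ of admissible windows that do not belong to a good piece. Such a window has its address in $F$ or belongs to a piece that is not good, so $|\mathcal I|=o_P(rB)$. A subtraction on $I$ is bounded by $[z_s]_I$. Hence these terms contribute at most
\[
2K_0\Big(D_s+\sum_{I\in\mathcal I}[Y_s]_I\Big).
\]
Let $K'$ be the sum of the indicators of the windows in $\mathcal I$. Then $\|K'\|^2\le\langle K',K\rangle\le2K_0\ell|\mathcal I|=o_P(rL)$. By Lemma \ref{energy}(b),
\[
\sum_{I\in\mathcal I}[Y_s]_I\le\ell^{-1}\|K'\|\,\|Y_s\|=o_P(rB).
\]
Thus $D_{s+1}=o_P(rB)$. Since $M$ is fixed, (\ref{induction}) follows for $s=M+1$.
\medskip

\textbf{(C)} The output.
\smallskip

By (\ref{induction}), all but $o_P(r)$ targets have at least $(1-\gamma)B$ pieces on schedule at time $M+1$. Let $k$ be such a target. At most $\gamma B$ wrong residues are assigned at $x_k$. An integer accepted there in Step 5 thus agrees with $\tilde f_k$ modulo at least $(1-2\gamma)B$ primes, and equals $\tilde f_k$ by Lemma \ref{crt}. So no false target is reported at $x_k$.

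If $k$ is also strong, then $a_{k,b}^2\ge\mu/\Gamma=\sigma^2+\kappa\ge\theta_M^2$ for all $b$. All its pieces are due by round $M$, so at least $(1-\gamma)B$ correct residues are assigned, and $v_k$ is reported.

Each remaining address in $X$ produces at most one false target, and $|F|=o_P(r)$. Hence the numbers of false targets and of missed strong targets are $o_P(r)$. With the stop in Step 2 restored, both are at most $2r$. Their expectations are therefore $o(r)$.
\end{IEEEproof}

\section{\textbf{Proofs of the Limits}}\label{limits}

We use the standard inequality for relative entropy,
\begin{equation}\label{DV}
E_PZ\le D(P\|P')+\log E_{P'}\exp Z,
\end{equation}
valid for bounded $Z$ and probability measures $P,P'$.
\medskip

\begin{IEEEproof}[\textbf{Proof of Theorem \protect\ref{converse}}]
The expected length of the list is at most $2r$. Replace the list by the empty one whenever it is longer than $r\log N$. This happens with probability at most $2/\log N$, and loses $o(r)$ expected detections. Let $\mathcal N$ be the number of detected targets in $J$ after this change.

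Put $\mathcal E=\sum_{k\in J}|\alpha_k|^2$ and $H_J=\sum_{k\in J}\alpha_k\pi(v_k)$. Let $P$ be the joint law of the scheme's random choices, the channel and the echo. Define $P'$ by replacing $H_J(S)+\W$ in the echo with fresh Gaussian noise of energy $\sigma^2+\mathcal E$. Given $S$ and $H$, the relative entropy of the two echoes is
\[
N\log(1+\mathcal E/\sigma^2)+N\,\frac{\|H_J(S)\|^2-\mathcal E}{\sigma^2+\mathcal E}.
\]
The second term has mean zero over the phases. So $D(P\|P')=N\,E\log(1+\mathcal E/\sigma^2)$.

Under $P'$, condition on the coefficients, the list and the targets outside $J$, and reveal the targets in $J$ one at a time. Each is on the list with conditional probability at most $1/\Lambda$, where $\Lambda=(N^2-r)/(r\log N)$. Hence $E_{P'}\Lambda^{\mathcal N}\le2^r$. By (\ref{DV}),
\[
E_P\mathcal N\cdot\log\Lambda\le N\,E\log(1+\mathcal E/\sigma^2)+r\log2 .
\]
Finally, $\log\Lambda\ge(1-o(1))\log N$, since $r\le N$.
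\end{IEEEproof}
\medskip

\begin{IEEEproof}[\textbf{Proof of Corollary \protect\ref{thresholds}}]
(a) For feasibility, apply Theorem \ref{main} with $\mu=1$, $\kappa=0$, and a noise bound slightly larger than $\sigma$. For the converse, apply Theorem \ref{converse} with $J=\{1,\dots,r\}$.

(b) For $0<\mu<1$, uniformity on the sphere gives
\begin{equation}\label{beta}
P(|\alpha_k|^2<\mu/r)=1-(1-\mu/r)^{r-1}\le\mu .
\end{equation}
Let $\bar c=0$. Every channel with $r$ targets is an $(r,\mu,\mu)$-channel. Apply Theorem \ref{main} with noise bound $2\sigma$, with $c=\frac12\log(1+\Gamma)$, and with $\eps=1/20$, which satisfies (\ref{eps}). We get $P_D\ge1-\mu-o(1)$ and $E_{FT}=o(r)$. Now let $\mu\to0$ sufficiently slowly. As $M$ is bounded independently of $\mu$, the cost remains $O(N\log N)$.

Conversely, let $r\ge cN/\log N$ along a subsequence, with $c>0$. Take $\mu=\min(1/2,c\sigma^2/2)$, and let $J$ be the set of targets that are not strong. By Theorem \ref{converse} and $\log(1+t)\le t$, the expected number detected in $J$ is at most $E|J|/2+o(r)$. By (\ref{beta}), $E|J|/r\to1-\exp(-\mu)>0$. So $P_D\not\to1$.
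\end{IEEEproof}
\medskip

\begin{IEEEproof}[\textbf{Proof of Remark \protect\ref{false}}]
Let $P$ be the law in Theorem \ref{converse} for equal strengths, and let $P'$ be obtained by deleting the first target from the echo. Then $D(P\|P')=N/(r\sigma^2)$. Under $P'$, the point $v_1$ is a uniform unoccupied point that does not affect the echo. It is therefore listed with probability at most $1/(N^2-r)$. Take $Z=\log(N^2-r)$ if $v_1$ is listed, and $Z=0$ otherwise. Then (\ref{DV}) gives
\[
P_D\log(N^2-r)\le N/(r\sigma^2)+\log2,
\]
and the claim follows.
\end{IEEEproof}

\section{\textbf{Proofs of Lemmata}}\label{lemmata}

\begin{IEEEproof}[\textbf{Proof of Lemma \protect\ref{patterns}}]
By the prime number theorem, the interval $(\log N,3\log N]$ contains $(2+o(1))\log N/\log\log N>B$ primes.

Draw $\ell$ independent uniform residues modulo $p_b$. They are distinct with probability at least $1-\ell^2/p_b$. By Hoeffding's inequality for the real and imaginary parts, (\ref{side}) fails for some $j$ with probability at most $4p_b\exp(-\eps^2\ell/4)=o(1)$. So $\mathcal M_b$ exists.

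A common nonzero difference would give integers $m,m'$, with $p_b\nmid m$, such that $m/p_b-m'/p_{b'}$ is within $2/N$ of an integer. But its distance from the integers is at least $1/(p_bp_{b'})>2/N$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[\textbf{Proof of Lemma \protect\ref{crt}}]
This is Chinese remaindering with errors \cite{GRS}; we include the argument. Let $\Pi=\prod_bp_b$. Then $N^{1+\eps}\le\Pi\le N^2$, and
\begin{equation}\label{product}
p_B^{2\gamma B}=N^{2\gamma(1+\eps)+o(1)}<\Pi/(6N).
\end{equation}
So any $(1-2\gamma)B$ or more of the primes have product larger than $6N$. This proves the first assertion.

Fill in the missing residues arbitrarily, and let $g\in[0,\Pi)$ have the resulting $B$ residues. Suppose the sought integer $f$ exists, and let $\Delta$ be the product of the primes at which $f$ and $g$ disagree. Then $g-f=j\Pi/\Delta$ for an integer $j$. By (\ref{product}),
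\[
|g/\Pi-j/\Delta|=f/\Pi<1/(2\Delta^2).
\]
By Legendre's theorem, $j/\Delta$ equals a convergent of the continued fraction of $g/\Pi$. There are $O(\log N)$ convergents. Each gives one candidate for $f$, which is tested in $O(B)$ operations.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[\textbf{Proof of Lemma \protect\ref{energy}}]
(a) We have $\nu\ell a_{k,b}^2=|\alpha_k|^2P_b$, which settles the case $s=1$. For $s\ge2$ the sum is over the pieces with $a_{k,b}<\theta_{s-1}$, and $\theta_{s-1}^2>\sigma^2+\kappa$. Extend (\ref{amp}) to $b=0$. Then
\[
\nu\ell a_{k,b}^2=(1-\eps)(a_{k,b}^2-a_{k,b-1}^2)/r .
\]
For a strong target $a_{k,0}^2\ge\sigma^2+\kappa$, so its terms telescope to at most $(\theta_{s-1}^2-\sigma^2-\kappa)/r$. There are at most $r$ strong targets. The other targets contribute at most $\kappa$, and the noise at most $\sigma^2$.

(b) The pairs $(x_k,f_k)$ are distinct. By (\ref{shift}), for any set $J$ of targets and a uniform index $t$,
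\[
E\Big\|\sum_{k\in J}\alpha_k\pi(v_k)C_t\Big\|^2=\sum_{k\in J}|\alpha_k|^2\le1 .
\]
Every chirp in (\ref{S}) has a uniform index. The chirps of the layers have independent uniform phases, so their expected energies add. Thus the sum of the chosen pieces has expected squared norm at most $1/\nu$. So does each pilot echo, and $\|w\|^2\le\sigma^2/\nu$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[\textbf{Proof of Lemma \protect\ref{pilots}}]
(a) Let $y'$ be $y$ without the echoes of the first three pilots, and let $X'=\{n:|y'[n]|\ge\sqrt L/\ell\}$. By Lemma \ref{energy}(b), $|X'|=O_P(r\ell^2)$. Condition on everything except $h_1,h_2,h_3$.

Let $x\in F$. For each $j\in\{1,2,3\}$, either $x+h_j\in X'$, or $x+h_j-h_{j'}$ is the address of a target for some $j'\in\{1,2,3\}\setminus\{j\}$. Put $\beta(j)=0$ in the first case and $\beta(j)=j'$ in the second, and put $h_0=0$. There are $27$ possible maps $\beta$.

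For each $\beta$, the three linear forms $x+h_j-h_{\beta(j)}$ in $(x,h_1,h_2,h_3)$ are independent. Indeed, the coefficients $c_j$ of a relation satisfy $c_j=\sum_{\beta(j')=j}c_{j'}$. So they vanish off the cycles of $\beta$ and are constant on each cycle. There is at most one cycle, of length two or three, and the coefficient of $x$ forces its constant to be zero.

Summing over $x$ and $\beta$, we find that the conditional expectation of $|F|$ is at most
\[
27(|X'|+r)^3/N^2=O_P(r\ell^6/L^2).
\]

(b) Consider the five samples at which target $k$ places the pilots. By (\ref{hash}) and the independence of the $h_j$, with probability $1-O(r/N)$ no other copy of a pilot falls on them. Each of the samples is uniform and independent of the noise and the pieces. By Lemma \ref{energy}(b), the sum of the noise and the pieces has second moment $O(1)$ there. So with probability $1-o(1)$, each of the five values of $y$ is within $\ell$ of the contribution of target $k$, whose modulus is $|\alpha_k|\sqrt{\eps/(5\nu)}$.

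Assume this event. If $s(k,b)<\infty$ for some $b$, then by (\ref{amp}) this modulus is at least a positive constant times $\sqrt L$, and $x_k\in X$. If $x_k\in X$, then the modulus is at least $\sqrt L/\ell-\ell$. The contributions at $x_k+h_4+1$ and $x_k+h_4$ have ratio $e(f_k)$. Hence $\xi_{x_k}-f_k/N$ is within $O(\ell^2/\sqrt L)=o(L^{-1/3})$ of an integer.
\end{IEEEproof}
\medskip

The last two proofs use the same computation. Fix a piece $(k,b)$. A \textit{hit} is a tuple $(t,k',b',t')$, with $b'\ne b$, $t\in T_b$ and $t'\in T_{b'}$, such that
\[
x_k+u_b+t=x_{k'}+u_{b'}+t' .
\]

\begin{lemma}[\textbf{Load of a window}]\label{load}
Let $g_{k',b'}\in[0,g]$ be nonrandom weights with $\sum_{k'}g_{k',b'}=O(r)$, uniformly in $b'$. Let $Z$ be the sum of $g_{k',b'}$ over all hits. Then
\[
EZ\le\frac{\ell^2}N\sum_{k',b'}g_{k',b'},\qquad\operatorname{Var}Z=O(g\ell+1).
\]
Moreover, with probability $1-o(1)$ no layer has two hits.
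\end{lemma}
\smallskip

\begin{IEEEproof}
Let $Z_{b'}$ be the contribution of layer $b'\ne b$. Given $\lambda,d,u_b$, these variables are independent, with the nonrandom means $\ell^2N^{-1}\sum_{k'}g_{k',b'}$. So they are uncorrelated, the bound on $EZ$ holds, and $EZ=O(\ell)$.

By Lemma \ref{patterns}, two distinct tuples with the same $k'$ and $b'$ cannot both be hits. Two tuples with the same $b'$ and different targets are both hits with probability at most $1/(N(N-1))$, by (\ref{hash}) and the uniformity of $u_{b'}$. Therefore
\[
EZ_{b'}^2\le g\,EZ_{b'}+2(EZ_{b'})^2 .
\]
The last terms sum to $O(B\ell^4r^2/N^2)=O(\ell^3/L)=o(1)$. The same quantity bounds the expected number of pairs of hits in a common layer.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[\textbf{Proof of Lemma \protect\ref{overlap}}]
We have $K\le K_T+K_F$, where $K_T$ is the sum of the indicators of all $I(k,b)$, and $K_F$ is that of all $I_{x,b}$ with $x\in F$.

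For a fixed piece, $\ell[K_T]_{I(k,b)}=\ell+Z+Z'$. Here $Z$ is the number of hits, and $Z'=\sum_{k'\ne k}|I(k,b)\cap I(k',b)|$. Lemma \ref{load} gives $EZ\le\ell(K_0-1)$ and $\operatorname{Var}Z=O(\ell)$. By (\ref{hash}), $EZ'\le r\ell^2/(N-1)=o(1)$. Hence
\[
E\big([K_T]_{I(k,b)}-K_0\big)_+=O(\ell^{-1/2}).
\]
By (\ref{sums}), the sum of these with weights $1+a_{k,b}$ is $o(rB)$.

It remains to bound $\ell^{-1}\langle U,K_F\rangle$, where
\[
U=\sum_{k,b}(1+a_{k,b})\mathbf 1_{I(k,b)} .
\]
Points $x_k+u_b+t$ with different labels $(k,b,t)$ coincide with probability at most $1/(N-1)$. So (\ref{sums}) gives
\[
E\|U\|^2=O(rL+r^2L^2/N)=O(rL).
\]
The function $K_F$ is a sum of $L$ translates of $\mathbf 1_F$, so $\|K_F\|\le L|F|^{1/2}=O_P(\ell^3\sqrt r)$. Therefore
\[
\ell^{-1}\langle U,K_F\rangle=O_P(r\ell^2\sqrt L)=o_P(rB).
\]
\end{IEEEproof}
\medskip

\begin{IEEEproof}[\textbf{Proof of Lemma \protect\ref{interference}}]
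Write $I=I(k,b)$. With probability $1-O(r\ell^2/N)$, the window $I$ meets no pilot echo and no $I(k',b)$ with $k'\ne k$. With probability $1-o(1)$, no layer has two hits. We work on these events, which do not involve the phases $\zeta$. Then $G$ consists, on $I$, of the noise and of the hits of pieces with $s(k',b')\ge s$.

The set $I$ is a uniform translate of $T_b$, independent of $\lambda,d$. So $E[w]_I=O(1)$. Lemma \ref{load}, with weights $a_{k',b'}$, now gives $[G]_I=O_P(1)$. This proves the first assertion.

Call a hit \textit{large} if its amplitude exceeds $\ell^{1/4}$, and \textit{small} otherwise. For large amplitudes $a\le\ell^{-1/4}a^2$. By Lemma \ref{load} and (\ref{sums}), the amplitudes of the large hits have expected sum $O(\ell^{3/4})$. So with probability $1-o(1)$, the large hits contribute at most $\ell^{-1/8}/2$ to every $G_j$. Let $G_j'$ be the rest of $G_j$.

Let $\mathcal V$ be the sum of $\sum_{n\in I}|w[n]|^2$ and the squared amplitudes of the small hits that occur in $G$. We claim that
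\begin{equation}\label{V}
\mathcal V\le\frac{\ell\,\theta_{s-1}^2}{N\nu}+o_P(\ell).
\end{equation}
By Lemmata \ref{load} and \ref{energy}(a), the first term bounds $E\mathcal V$. The part due to the hits has variance $O(\ell^{3/2})$.

For the noise, let $n,n'$ be the points of $I$ that correspond to two distinct elements of $T_b$. Given $\lambda$, the pair $(dn,dn')$ is uniform among the pairs of distinct residues. Hence
\[
E|w[n]|^2=\frac{\|\W\|^2}{N\nu},\qquad
E|w[n]w[n']|^2\le\frac{\|\W\|^4}{N(N-1)\nu^2}.
\]
Next expand $|w[n]|^4$ and average over $\lambda$ and $dn$. The surviving terms have $n_1+n_2=n_3+n_4$ and $n_1^2+n_2^2=n_3^2+n_4^2$, that is, $\{n_1,n_2\}=\{n_3,n_4\}$. So
\[
E|w[n]|^4\le2\|\W\|^4/(N\nu)^2=O(1).
\]
The part of $\mathcal V$ due to the noise thus has variance $O(\ell)$, and (\ref{V}) follows from Chebyshev's inequality.

We have $1-q^{-1}\sim\log(1+\Gamma)/B$ and $B\log p_b\sim(1+\eps)\log N$. Therefore
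\[
\frac{\log p_b}{N\nu\ell}\le(1+o(1))\frac{(1+\eps)c}{(1-\eps)\log(1+\Gamma)} .
\]
Also $\log p_b\asymp\ell$. By (\ref{eps}) and (\ref{V}), with probability $1-o(1)$,
\begin{equation}\label{V2}
\mathcal V\log p_b\le(1-4\eps)^2\theta_{s-1}^2\ell^2 .
\end{equation}

Condition on everything except the phases, and assume (\ref{V2}). In $\ell G_j'$, a noise term carries the phase $\overline{\zeta_{b,t}}$, and a hit carries $\overline{\zeta_{b,t}}\zeta_{b',t'}$. The hits come from distinct layers, all different from $b$, so these phases are independent and uniform. The squared moduli of their coefficients sum to $\mathcal V$.

In particular $E|G_0'|^2=\mathcal V/\ell^2=O(1/\ell)$. Together with the bound for the large hits, this gives $|G_0|\le\ell^{-1/8}$ with probability $1-o(1)$.

A uniform phase $\zeta$ satisfies $E\exp(t\operatorname{Re}\zeta)\le\exp(t^2/4)$ for real $t$. So the component of $\ell G_j'$ in a fixed direction exceeds $h>0$ with probability at most $\exp(-h^2/\mathcal V)$. Using $m\ge3$ equally spaced directions, we get
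\[
P(\ell|G_j'|\ge h)\le m\exp\big(-h^2\cos^2(\pi/m)/\mathcal V\big).
\]
Take $h=(1-\frac72\eps)\theta_{s-1}\ell$, and fix $m$ with
\[
(1-\tfrac72\eps)\cos(\pi/m)>1-4\eps .
\]
By (\ref{V2}), the probability above is $o(1/p_b)$. A union bound over $j$ shows that, with probability $1-o(1)$,
\[
\max_j|G_j|\le(1-\tfrac72\eps)\theta_{s-1}+\ell^{-1/8}\le(1-3\eps)\theta_{s-1}.
\]
Since $1-3\eps\le(1-2\eps)(1-\eps)$, this is at most $(1-2\eps)\theta_s$.
\end{IEEEproof}

\end{document}
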